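\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{\LARGE \bf Nested Distributed Gradient Methods with Wrapped Communication:\\
Which Digits Are Significant?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many digits $n$ agents must exchange to minimize a sum of local functions at a linear rate, if they keep only the iterate between iterations. The nested method NEAR-DGD+Q uses growing numbers of consensus steps and digits. We show that both numbers can be fixed: the agents discard the leading digits of their gradients and average a sliding window of lower ones. Our main result determines the width of this window. Among all randomized interactive protocols, shrinking a ball that contains the solution by a factor $\rho$, with one gradient per agent, takes
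\[
(1+o(1))\,\frac{1-\rho^2}{1-q^2}\cdot\frac12\log_2 n
\]
bits per agent and coordinate as $n$ and the dimension grow. Here $q$ is the contraction factor of gradient descent. For fixed condition number and high dimension, we also determine up to constants the total number of bits needed by first-order methods with unlimited memory. Memory removes the recurring logarithmic factor exactly when the local smoothness constants are $O(\sqrt n)$ times the global one.
\end{abstract}

\section{INTRODUCTION}

This paper concerns the number of digits that $n>1$ agents in a connected undirected network have to transmit in order to solve
\begin{align}\label{eq:prob}
\min_{x\in\R^p}\quad \bar f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{align}
where only agent $i$ has access to $f_i$. The function $\bar f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $x^\star$ is its minimizer. Throughout,
\[
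\alpha=\frac{2}{L+\mu},\qquad q=\frac{L-\mu}{L+\mu}.
\]
The network is described by a symmetric, doubly stochastic {\it consensus matrix} $\mathbf W$ with $\beta=\|\mathbf W-\frac1n1_n1_n^T\|<1$.

Berahas, Iakovidou and Wei \cite{BIW} solve \eqref{eq:prob} by nesting gradient steps and quantized consensus steps, and they measure communication in {\it significant digits}. Their method, NEAR-DGD+Q, is {\it memoryless}: an agent carries only its iterate and the iteration counter from one iteration to the next. It pays for this with ever more consensus steps and ever longer messages. The reason is that the local gradients do not vanish at $x^\star$, so a small average must be extracted from large terms. This suggests a question. {\it Which digits of a local gradient are really significant to a memoryless method, and how many of them are there?}

Several lines of research bear on this question:
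\begin{enumerate}
\item \textbf{memoryless methods} \cite{BBKW,BIW,IW}: these reach $x^\star$ at a linear rate by increasing the communication per iteration. Linear time-invariant methods need a second state variable to be exact \cite{SVL}.
\item \textbf{methods with memory} \cite{MSL,KKJRS,MSLee,AK}: these converge linearly with compressed messages by storing reference, dual or tracking vectors. Their guarantees depend on the smoothness of the individual $f_i$, as does that of the unquantized method in \cite{YLZZ}, which allows nonconvex $f_i$.
\item \textbf{modular coding} \cite{KM,KP,BSKMG}: a small sum can be recovered from the residues of its terms. The idea is due to K\"orner and Marton. The lattice scheme of Krithivasan and Pradhan spends $\frac12\log_2n+O(1)$ bits per encoder and sample on a sum of $n$ Gaussian sources at fixed relative distortion; see \cite{Wag} for a converse with two encoders. Bonawitz et al.\ wrap quantized updates in secure aggregation. Residues are also used to code a vector relative to a nearby known one \cite{LD,DGMAA,MST}.
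\item \textbf{lower bounds} \cite{TL,AK,SYKM,DGMAA,MST}: these bounds for optimization and mean estimation give at most a constant number of bits per agent, coordinate and halving of the error. Logarithmic bounds are known for exact sum problems \cite{Vio,WY} and for counting in data streams \cite{BGW,BGLWWZ}.
\end{enumerate}

We give a three-part answer. First, the leading digits are not needed. Placing modular coding inside the nested method gives a memoryless method that converges $R$-linearly to $x^\star$ with a {\it fixed} number of consensus steps and a {\it fixed} number of digits (Theorem \ref{thm:rlinear}). Nothing beyond differentiability is required of the individual $f_i$.

Second, and this is the main contribution, $\frac12\log_2n$ binary digits are needed to match the rate of gradient descent. Theorem \ref{thm:step} gives the whole trade-off between bits and contraction per iteration, with the sharp leading constant, against arbitrary interactive protocols.

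Third, suppose that memory is unlimited and the local gradients are $M$-Lipschitz. For fixed $L/\mu>1$ and high dimension, Theorem \ref{thm:total} shows that first-order methods need and can do with
\[
\Theta\Big(p\log n+p\log\frac1\varepsilon\cdot\log\Big(2+\min\Big\{n,\frac{M^2}{nL^2}\Big\}\Big)\Big)
\]
broadcast bits per agent to reach relative accuracy $\varepsilon$. For large $M$, this exceeds the earlier lower bounds by a factor $\log n$.

Section \ref{sec:old} recalls NEAR-DGD+Q, and Section \ref{sec:new} describes the wrapped method. Section \ref{sec:conv} proves its convergence, Section \ref{sec:cost} proves the two optimality theorems, and Section \ref{sec:final} lists what remains open. We first describe the quantizer.

\subsection{Quantization and Wrapped Quantization}\label{sec:quant}

Let $\mathcal R[v]$ round each coordinate of $v\in\R^p$ up or down to an integer. The rounding is {\it stochastic} if it is unbiased and independent across coordinates and calls.

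Given $R\ge\sqrt p$, choose a prime $N\in(2R,4R]$. A {\it wrapping matrix} is a matrix $A\in\mathbb Z_N^{d\times p}$ such that $z\mapsto Az\bmod N$ is injective on $\{z\in\mathbb Z^p:\|z\|\le R\}$. The decoder $\mathcal D$ reduces its argument modulo $N$ and inverts this map, returning $0$ if there is no preimage. By linearity, integer vectors $z_i$ of any size satisfy
\begin{align}\label{eq:decode}
\mathcal D\Big[\sum_i(Az_i\bmod N)\Big]=\sum_iz_i\qquad\text{whenever }\Big\|\sum_iz_i\Big\|\le R.
\end{align}
The simplest choice is $A=I_p$, which keeps the last base-$N$ digit of each coordinate.

A better choice saves about $\frac12\log_2p$ bits per coordinate. The unit ball has volume at most $(2\pi e/p)^{p/2}$, so the number $V$ of integer points of norm at most $2R$ satisfies
\begin{align}\label{eq:count}
V\le(2\pi e/p)^{p/2}(2R+\sqrt p/2)^p\le(11R/\sqrt p)^p.
\end{align}
Each nonzero such point is nonzero modulo $N$, so a uniformly random $A$ annihilates it with probability $N^{-d}$. Hence a wrapping matrix with $d=\lceil\log_NV\rceil$ exists. Its residue vectors take
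\begin{align}\label{eq:bits}
\lceil d\log_2N\rceil\le(p+1)\log_2(R/\sqrt p)+7p\quad\text{bits.}
\end{align}

\section{The NEAR-DGD+Q Method}\label{sec:old}

Let $\mathcal Q$ be a uniform quantizer with $b$ bits per entry. The quantized consensus operator $\mathcal W_{\mathcal Q}[\mathbf y]=(\mathbf W\otimes I)\mathcal Q[\mathbf y]$ acts on the stacked local vectors. The method of \cite{BIW} is
\[
\mathbf x_k=\mathcal W_{\mathcal Q}^{t(k)}[\mathbf y_k],\qquad
\mathbf y_{k+1}=\mathbf x_k-\alpha'\nabla\mathbf f(\mathbf x_k),
\]
where $\nabla\mathbf f$ stacks the local gradients and $\alpha'$ is a small fixed steplength. If every $f_i$ is smooth and strongly convex, it converges $R$-linearly with $t(k)=k$ and a geometrically decreasing quantization error \cite[Theorem IV.8]{BIW}. Iteration $k$ then consists of $k$ messages with $\Theta(k)$ bits per entry. The schedule therefore spends order $p\log^3(1/\varepsilon)$ bits per agent to guarantee accuracy $\varepsilon$.

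\section{The NEAR-DGD Method with Wrapped Communication}\label{sec:new}

The new method, NEAR-DGD+Mod, applies the same operator $\mathcal W_{\mathcal Q}^t$ to wrapped gradients. All agents start from the same point $x_0$. At iteration $k$, agent $i$ computes
\begin{gather}
z_{i,k}=\mathcal R\big[\alpha\nabla f_i(x_k)/\Delta_k\big],\qquad
y_{i,k}=Az_{i,k}\bmod N,\label{eq:wrap}\\
u_k=\operatorname{nint}\big(n\,\mathcal W_{\mathcal Q}^t[\mathbf y_k]_i\big),\qquad
x_{k+1}=x_k-\frac{\Delta_k}{n}\,\mathcal D[u_k].\label{eq:update}
\end{gather}
Here $y_{i,k}\in\{0,\dots,N-1\}^d$, the quantizer $\mathcal Q$ has range $[0,N]$, and $\operatorname{nint}$ rounds to the nearest integer. Lemma \ref{lem:sum} shows that $u_k$, and hence $x_{k+1}$, is the same at all agents.

Choose a rate $\rho\in(q,1)$ and a bound $r\ge\|x_0-x^\star\|$. Set $\Lambda=n\sqrt p$ for deterministic rounding. For stochastic rounding with failure probability $\delta$, set $\Lambda=\sqrt{n(p+\ln(1/\delta))}$. The parameters are
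\begin{align}\label{eq:params}
\Delta_k=\frac{(\rho-q)nr\rho^k}{\Lambda},\quad
R=\frac{2\Lambda}{\rho-q},\quad
t=\Big\lceil\frac{\ln(4n^{3/2}N)}{1-\beta}\Big\rceil,\quad
b=\lceil\log_2(4ntN+2)\rceil.
\end{align}
Only $\Delta_k$ depends on $k$. With $A=I_p$, agent $i$ uses the digits of $\alpha\nabla f_i(x_k)$ between the scales $\Delta_k$ and $N\Delta_k$. This window moves to the right as the method proceeds, and the digits to its left are neither sent nor stored.

\section{Convergence Analysis}\label{sec:conv}

In this section we bound the rounding error, show that the consensus phase is exact, and deduce convergence. The assumptions constrain only the average of the local functions.

\begin{assum}\label{as:f}
Each $f_i$ is differentiable. The average $\bar f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assum}
\begin{assum}\label{as:r}
The agents know $n,\mu,L,\beta$, a common point $x_0$, and a number $r\ge\|x_0-x^\star\|$.
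\end{assum}

By \cite[Theorem 2.1.15]{Nes}, Assumption \ref{as:f} gives
\begin{align}\label{eq:gd}
\|x-\alpha\nabla\bar f(x)-x^\star\|\le q\|x-x^\star\|\qquad\text{for all }x.
\end{align}

\begin{lem}\label{lem:round}
\textbf{(Bounded rounding error)} For fixed $v_1,\dots,v_n\in\R^p$, let $\xi=\sum_i(\mathcal R[v_i]-v_i)$. Then $\|\xi\|\le\Lambda$, always for deterministic rounding and with probability at least $1-\delta$ for stochastic rounding.
\end{lem}
\begin{proof}
The deterministic bound is immediate. In the stochastic case, Hoeffding's lemma gives $\E e^{s\xi_j}\le e^{ns^2/8}$ for each coordinate $j$. Put $s=G\sqrt{2/n}$ and average over a standard normal $G$ to get $\E e^{\xi_j^2/n}\le\sqrt2$. The coordinates are independent, so $\E e^{\|\xi\|^2/n}\le e^p$. Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:sum}
\textbf{(Exact sum of residues)} With the parameters \eqref{eq:params}, every agent obtains $u_k=\sum_jy_{j,k}$.
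\end{lem}
\begin{proof}
Consider one coordinate, with initial values $y\in[0,N]^n$. All later values stay in $[0,N]$. Every entry of $\mathbf W^ty$ is within $\beta^t\sqrt nN\le1/(4n)$ of the mean. Since $\mathbf W$ does not increase the maximum norm, the $t$ quantizations add an error of at most $tN/(2^b-1)<1/(4n)$. Thus $n$ times the output differs from the integer $\sum_jy_j$ by less than $1/2$.
\end{proof}

\begin{thm}\label{thm:rlinear}
\textbf{($R$-linear convergence with fixed communication)} Suppose Assumptions \ref{as:f} and \ref{as:r} hold. With deterministic rounding, NEAR-DGD+Mod satisfies
\[
\|x_k-x^\star\|\le r\rho^k\qquad\text{for all }k\ge0.
\]
With stochastic rounding, this holds for all $k\le K$ with probability at least $1-K\delta$.
\end{thm}
\begin{proof}
Let $r_k=r\rho^k$ and suppose $\|x_k-x^\star\|\le r_k$. Write
\[
\sum_iz_{i,k}=\frac{n\alpha}{\Delta_k}\nabla\bar f(x_k)+\xi_k,
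\]
and suppose $\|\xi_k\|\le\Lambda$. By \eqref{eq:gd}, $\|\alpha\nabla\bar f(x_k)\|\le(1+q)r_k$, so
\[
\Big\|\sum_iz_{i,k}\Big\|\le\Lambda\frac{1+q}{\rho-q}+\Lambda\le R.
\]
Lemma \ref{lem:sum} and \eqref{eq:decode} give $\mathcal D[u_k]=\sum_iz_{i,k}$. Therefore
\[
\|x_{k+1}-x^\star\|\le qr_k+\Delta_k\Lambda/n=\rho r_k.
\]
The result follows by induction, applying Lemma \ref{lem:round} conditionally on the past at each iteration.
\end{proof}

Each iteration costs $dtb$ bits per agent, so the dependence on the accuracy drops from $\log^3(1/\varepsilon)$ to $\log(1/\varepsilon)$. No parameter depends on the size or the smoothness of the local gradients.

The consensus phase serves only to add the residues. If the agents broadcast them, or add them modulo $N$ along a spanning tree, one residue vector per agent suffices to form the sum. By \eqref{eq:bits}, with stochastic rounding and $\delta\ge e^{-p}$, such a vector takes at most
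\begin{align}\label{eq:half}
\frac{p+1}{2}\log_2n+O\Big(p\log\frac{2}{\rho-q}\Big)\quad\text{bits.}
\end{align}

\section{Cost Analysis}\label{sec:cost}

We now show that \eqref{eq:half} has the right leading term. We use the broadcast model, whose lower bounds apply to every network. A {\it $B$-bit protocol} writes at most $nB$ bits, one at a time, on a public transcript $\Pi$. The bits written so far and a shared random seed determine who writes next and when to stop. The bit itself may also depend on the writer's input. Private coins are included in the seed, and all maps are measurable. By truncation, the bound $nB$ may be assumed to hold on all inputs.

Fix the seed and let the inputs be $X_1,\dots,X_n$. Write $X_{-i}$ for all inputs except $X_i$. We use two standard facts. First, each event $\{\Pi=\pi\}$ is a product set in $(X_1,\dots,X_n)$. Second, with entropy in nats,
\begin{align}\label{eq:entropy}
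\sum_iH(\Pi\mid X_{-i})\le nB\ln2.
\end{align}
Indeed, given $X_{-i}$ and the earlier bits, only a bit written by agent $i$ can be uncertain. So $H(\Pi\mid X_{-i})$ is at most $\ln2$ times the expected number of such bits.

Write $\mmse(U\mid Y)=\E\|U-\E[U\mid Y]\|^2$. The next lemma is the source of all our logarithmic factors. Its proof borrows two ideas. Auxiliary Gaussian observations that create conditional independence come from multiterminal source coding \cite{Oz,WTV}. Collecting information from variance reduction at every group size comes from the coin problem of Braverman, Garg and Woodruff \cite{BGW}.

\begin{lem}\label{lem:key}
\textbf{(Cost of estimating a small mean)} Let $1\le\ell\le n$, $0<\nu\le n/\ell$ and $\lambda>0$. Let $X_1,\dots,X_n\in\R^p$ be jointly Gaussian with any mean and with inverse covariance
\[
\lambda(\nu I_n+1_n1_n^T)\otimes I_p.
\]
Let $a=\frac1n\sum_iX_i$. For a deterministic $B$-bit protocol, put $\theta=\mmse(a\mid\Pi)/\E\|a-\E a\|^2$. Then
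\[
B\ge(1-\theta)\frac p2\log_2\ell-2p.
\]
\end{lem}
\begin{proof}
Each coordinate of $S=\sum_iX_i$ has variance $n/(\lambda(\nu+n))<1/\lambda$. Hence $\mmse(S\mid\Pi)\le\theta p/\lambda$. Below, all vectors $Z_{i,m}$ and $Z'_{ij}$ are standard normal and independent of everything else. Define
\[
Y_{i,m}=\sqrt\lambda X_i+Z_{i,m},\qquad
C_{i,m}=(X_{-i},Y_{i,1},\dots,Y_{i,m-1}),\qquad
e_i(m)=\mmse(X_i\mid\Pi,C_{i,m}).
\]

We first bound the errors $e_i(m)$. Fix a set $G$ of $m$ agents. Let $D$ consist of the noisy differences
\[
\sqrt\lambda(X_i-X_j)+Z'_{ij},\qquad i<j,\quad i,j\in G.
\]
Given $D$ and the inputs $X_{G^c}$ outside $G$, the inputs in $G$ are Gaussian. In each coordinate their inverse covariance is
\[
\lambda(\nu I_m+1_m1_m^T)+\lambda(mI_m-1_m1_m^T)=\lambda(\nu+m)I_m.
\]
They are therefore independent. They remain so after conditioning on $\Pi$, which restricts them to a product set. Consequently,
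\begin{align*}
\mmse(S\mid\Pi)&\ge\mmse(S\mid\Pi,X_{G^c},D)
=\sum_{i\in G}\mmse(X_i\mid\Pi,X_{G^c},D)\\
&\ge\sum_{i\in G}\mmse(X_i\mid\Pi,X_{-i},D)=\sum_{i\in G}e_i(m).
\end{align*}
For the last equality, note that once $X_{-i}$ is known, $D$ amounts to $m-1$ independent noisy observations of $\sqrt\lambda X_i$, together with unrelated noise. Averaging over all sets $G$ of size $m$ gives
\begin{align}\label{eq:scale}
\frac1n\sum_ie_i(m)\le\frac{\theta p}{\lambda m},\qquad m=1,\dots,n.
\end{align}

Next we convert these bounds into information. Given $C_{i,m}$, the vector $X_i$ is Gaussian with covariance $I_p/(\lambda(\nu+m))$. The Gaussian law also maximizes differential entropy for a given second moment. Thus
\[
h(Y_{i,m}\mid C_{i,m})=\frac p2\ln\Big(2\pi e\,\frac{\nu+m+1}{\nu+m}\Big),\qquad
h(Y_{i,m}\mid\Pi,C_{i,m})\le\frac p2\ln\Big(2\pi e\Big(1+\frac{\lambda e_i(m)}p\Big)\Big).
\]
Let $m_0=\lceil n/\ell\rceil\le2n/\ell$. The chain rule and $\ln(1+s)\le s$ give
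\[
H(\Pi\mid X_{-i})\ge\sum_{m=m_0}^{n-1}I(\Pi;Y_{i,m}\mid C_{i,m})
\ge\frac p2\ln\frac{\nu+n}{\nu+m_0}-\frac\lambda2\sum_{m=m_0}^{n-1}e_i(m).
\]
We have $(\nu+n)/(\nu+m_0)\ge\ell/3$ and $\sum_{m=m_0}^{n-1}1/m\le1+\ln\ell$. Averaging over $i$ and using \eqref{eq:entropy} and \eqref{eq:scale} yields
\[
B\ln2\ge\frac p2\big[(1-\theta)\ln\ell-\ln3-\theta\big].
\]
The claim follows because $\theta\le1$ and $1+\ln3<4\ln2$.
\end{proof}

Let $\mathcal G_\ell$ be the centered law in Lemma \ref{lem:key} with $\nu=n/\ell$ and $\lambda=p/(n(n+\nu))$. Under this law,
\begin{align}\label{eq:law}
a\sim\mathcal N(0,I_p/p),\qquad
\operatorname{Cov}(X_i)\preceq\frac{2n\ell}{p}I_p,\qquad
\operatorname{Cov}(a\mid X_{-i})=\frac{n+\nu}{np(\nu+1)}I_p.
\end{align}

We can now price a single iteration. A {\it $(\rho,\delta)$-step} is a protocol in which $x$ and $r$ are public and agent $i$ has input $\nabla f_i(x)$. Its transcript and seed determine a point $x^+$. Whenever $\|x-x^\star\|\le r$, it must achieve $\|x^+-x^\star\|\le\rho r$ with probability at least $1-\delta$. This describes a method that passes on only a ball containing the solution. Let $B_{\rm step}$ be the least $B$ for which a $B$-bit step exists under Assumption \ref{as:f}.

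\begin{thm}\label{thm:step}
\textbf{(Digits per iteration)} Fix $0<\mu\le L$ and $\rho\in(q,1)$. Let $n,p\to\infty$ at any relative speed, and let $\delta\to0$ with $\ln(1/\delta)=o(p)$. Then
\[
B_{\rm step}=(1+o(1))\,\frac{1-\rho^2}{1-q^2}\cdot\frac p2\log_2n.
\]
The lower bound holds even if the $f_i$ are quadratics that share a Hessian with spectrum in $[\mu,L]$. The upper bound can be attained on every connected graph.
\end{thm}
\begin{proof}
Put $\phi=(1-\rho^2)/(1-q^2)$ and normalize $x=0$, $r=1$.

{\it Lower bound.} Let $\eta=p^{-1/4}$. Draw $X$ from $\mathcal G_n$, multiply it by $\sqrt{(1-\eta)(1-q^2)}$, and let $a$ be the resulting average. Run the step on the gradients $X_i/\alpha$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{align}\label{eq:shell}
1-2\eta\le\frac{\|a\|^2}{1-q^2}\le1.
\end{align}
Fix such an $X$. Choose $w\perp a$ with $\|w\|^2=q^2\|a\|^2/(1-q^2)$, and set $v_\pm=a\pm w$. Then $\|v_\pm\|\le1$ and $\|w\|=q\|v_\pm\|$. So there are symmetric orthogonal matrices $U_\pm$ with $qU_\pm v_\pm=\pm w$. Consider the two problems
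\[
f_i^\pm(y)=\frac1\alpha\Big(\frac12y^T(I-qU_\pm)y+X_i^Ty\Big).
\]
Their Hessians have spectrum in $[(1-q)/\alpha,(1+q)/\alpha]=[\mu,L]$. Both have gradients $X_i/\alpha$ at $0$. Since $(I-qU_\pm)v_\pm=a$, their solutions are $-v_\pm$.

With probability at least $1-2\delta$ over the seed, $-x^+$ is therefore within $\rho$ of both $v_+$ and $v_-$. The parallelogram law then gives
\[
\|{-x^+}-a\|^2\le\rho^2-\|w\|^2\le\rho^2-q^2(1-2\eta).
\]
Let $\hat a$ be the projection of $-x^+$ onto the unit ball. Under \eqref{eq:shell}, projection does not increase the distance to $a$. The exceptional events have probability $o(1)$, and on them $\|\hat a-a\|\le1+\|a\|$. By Cauchy--Schwarz,
\[
\E\|\hat a-a\|^2\le\rho^2-q^2+o(1).
\]
Fix a seed that attains this bound. Lemma \ref{lem:key} applies with $\ell=n$ and $\theta\le1-\phi+o(1)$, which proves the lower bound.

{\it Upper bound.} Fix $\phi'\in(\phi,1)$ and a small constant $\zeta>0$. Use the seed to choose a uniformly random subspace of dimension $p'=\lceil\phi'p\rceil$, with orthogonal projection $P$. Let $g=\alpha\nabla\bar f(x)$ and $v=x-x^\star$.

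Perform one stochastically rounded wrapped step on the projected gradients, in orthonormal coordinates of the subspace, with $p',\zeta,\delta/2$ in place of $p,\rho-q,\delta$. Since $\|Pg\|\le1+q$, the proof of Theorem \ref{thm:rlinear} gives $\|x^+-(x-Pg)\|\le\zeta$ with probability at least $1-\delta/2$. By \eqref{eq:bits}, each agent sends $(\phi'+o(1))\frac p2\log_2n$ bits at most.

For each fixed $u$, we have $\big|\|Pu\|^2-\phi'\|u\|^2\big|\le\zeta\|u\|^2$ except with probability $e^{-\Omega(p)}$ \cite[Lemma 2.2]{DG}. This probability is eventually below $\delta/4$. Taking $u=v$ and $u=v-g$, and using \eqref{eq:gd}, we obtain
\[
\|v-Pg\|^2=\|(I-P)v\|^2+\|P(v-g)\|^2\le1-\phi'(1-q^2)+2\zeta.
\]
Since $1-\phi'(1-q^2)<\rho^2$, a small enough $\zeta$ gives $\|x^+-x^\star\|\le\rho-\zeta$. Now let $\phi'\downarrow\phi$.

On a general graph, add the residues along a spanning tree. The root decodes, rounds $x^+$ to a $\zeta$-net of the ball of radius $2$ about $x$, and sends the result back. This adds only $O(p)$ bits per tree edge.
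\end{proof}

Theorem \ref{thm:step} also identifies the best such step for the cost used in \cite{BIW}, which charges $c_c$ per digit and $c_g$ per gradient. Suppose $L>\mu$ and count binary digits. To leading order, the cost per agent and per unit of $\ln(1/\varepsilon)$ is
\[
\frac1{\ln(1/\rho)}\Big(c_g+c_c\,\frac{1-\rho^2}{1-q^2}\cdot\frac p2\log_2n\Big).
\]
Both $1/\ln(1/\rho)$ and $(1-\rho^2)/\ln(1/\rho)$ increase with $\rho$. So for every ratio $c_c/c_g$, the infimum is approached as $\rho\downarrow q$, by the wrapped method without sparsification.

We turn to methods with memory. An agent may now evaluate its function at many points that it never announces. The next lemma shows that this does not help to locate a small mean.

\begin{lem}\label{lem:hit}
\textbf{(Cost of guessing a small mean)} There are absolute constants $\ell_0,p_0$ with the following property. Let $\ell_0\le\ell\le n$, $p\ge p_0$ and $X\sim\mathcal G_\ell$. After a $B$-bit protocol with $B\le\frac p7\log_2\ell$, each agent lists points that depend on its input, the transcript and the seed. If there are at most $2e^{p/1000}$ points in total, then the probability that one lies within $1/16$ of $a$ is at most $1/2$.
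\end{lem}
\begin{proof}
Suppose not, and fix a seed for which the probability exceeds $1/2$. Put $\gamma=1/16$. Let $Y=a+Z$, where $Z\sim\mathcal N(0,I_p/p)$ is independent of $X$. Let $\mathcal E$ be the event that
\[
\big|\|Z\|^2-1\big|\le\gamma^2,\qquad
|Z^T(z-a)|\le\gamma\|z-a\|\quad\text{for every listed }z.
\]
The lists are independent of $Z$, so
\[
\Pr(\mathcal E^c)\le\frac2{p\gamma^4}+4e^{p/1000-p/512}=o(1)\qquad(p\to\infty).
\]
Call a listed point $z$ {\it accepted} if $\|z-Y\|^2\le1+4\gamma^2$. Expand this square and put $s=\|z-a\|$. On $\mathcal E$, every point with $s\le\gamma$ is accepted. Also on $\mathcal E$, every accepted point has $s^2-2\gamma s\le5\gamma^2$, so $s\le3.5\gamma$.

Give $Y$ to all agents and extend the protocol. Each agent announces whether it has an accepted point. The first that does posts one to accuracy $\gamma/2$, using a net of the ball of radius $2$ about $Y$ with at most $129^p$ points. This takes at most $n+8p$ extra bits. Let $\hat a$ be the posted point, or $Y/2$ if there is none.

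If $\mathcal E$ holds and a point is posted, then $\|\hat a-a\|\le4\gamma$. The event that $\mathcal E$ holds and nothing is posted has probability less than $1/2$. On it the squared error is $\|a-Y/2\|^2$, a variable with mean $1/2$ and variance $1/(2p)$. On $\mathcal E^c$ the error is at most $2+\|a\|+\|Z\|$. Hence, for large $p$,
\[
\E\|\hat a-a\|^2\le\frac1{16}+\frac14+o(1)\le\frac13.
\]
Fix a value of $Y$ for which the conditional mean squared error is at most $1/3$. Given this value, $a$ has total variance $1/2$, and $X$ is Gaussian with inverse covariance
\[
\big(\lambda\nu I_n+(\lambda+p/n^2)1_n1_n^T\big)\otimes I_p.
\]
This has the form required in Lemma \ref{lem:key}, with a smaller $\nu$, and $\theta\le2/3$. Thus $B+1+8p/n\ge\frac p6\log_2\ell-2p$. For large $\ell_0$, this contradicts $B\le\frac p7\log_2\ell$.
\end{proof}

A {\it first-order method} is a protocol in which agent $i$ accesses $f_i$ through queries $y\mapsto(f_i(y),\nabla f_i(y))$. Each agent has unlimited memory and may make up to $e^{p/2000}$ adaptive queries at points of its own choice. At the end, agent $1$ must output $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon r$ with probability at least $3/4$. Let $B_{\rm tot}$ be the least $B$ for which such a method handles all problems that satisfy Assumptions \ref{as:f} and \ref{as:r} and have $M$-Lipschitz local gradients. The $f_i$ need not be convex.

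\begin{thm}\label{thm:total}
\textbf{(Total digits with unlimited memory)} Fix $L/\mu>1$. There are constants $C,\varepsilon_0>0$ such that, for $n\ge2$, $M\ge L$, $\varepsilon\le\varepsilon_0$ and $p\ge C\ln(n\ln(1/\varepsilon))$,
\[
B_{\rm tot}=\Theta\Big(p\log n+p\log\frac1\varepsilon\cdot
\log\Big(2+\min\Big\{n,\frac{M^2}{nL^2}\Big\}\Big)\Big).
\]
All constants depend only on $L/\mu$.
\end{thm}
\begin{proof}
Normalize $x_0=0$ and $r=1$. Set $\rho=(1+q)/2$ and $K=\lceil\ln(1/\varepsilon)/\ln(1/\rho)\rceil$. Take $\varepsilon_0$ small and $C$ large. Then $p$ exceeds any required absolute constant, and $n,K\le e^{p/2000}$.

{\it Upper bound.} Run NEAR-DGD+Mod for $K$ iterations with $\delta=e^{-p}$, broadcasting the residues. It fails with probability at most $Ke^{-p}\le1/4$, and by \eqref{eq:half} it uses $O(Kp\log n)$ bits per agent.

Alternatively, wrap only at $k=0$ and then code differences, as in \cite{MSL,AK}. Agent $i$ stores $v_{i,0}=\Delta_0z_{i,0}$. For $k\ge1$ it broadcasts $w_{i,k}$ and updates $v_{i,k}$, where
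\[
w_{i,k}=\mathcal R\big[(\alpha\nabla f_i(x_k)-v_{i,k-1})/\Delta_k\big],\qquad
v_{i,k}=v_{i,k-1}+\Delta_kw_{i,k}.
\]
Everyone learns the average $\bar v_0$ from the first step and can then compute every $\bar v_k$. Set $x_{k+1}=x_k-\bar v_k$. The error $\bar v_k-\alpha\nabla\bar f(x_k)$ is $\Delta_k/n$ times a sum of rounding errors, so the induction in Theorem \ref{thm:rlinear} still applies. While it holds,
\[
\|w_{i,k}\|\le\sqrt p+\frac{2\alpha M\rho^{k-1}+\sqrt p\,\Delta_{k-1}}{\Delta_k}
=O\Big(\sqrt p\Big(1+\frac M{L\sqrt n}\Big)\Big),
\]
because $\Delta_k=(\rho-q)\rho^k\sqrt{n/(2p)}$. By \eqref{eq:count}, such a vector takes $O(p\log(2+M^2/(nL^2)))$ bits. An agent whose vector is out of range sends zero. The better of the two methods gives the upper bound.

{\it Lower bounds from quadratics.} Draw $X\sim\mathcal G_n$ and let $f_i(y)=\|y-X_i/2\|^2/(2\alpha)$. The solution is $a/2$, and the problem is admissible when $\|a\|\le2$. So, for some fixed seed, $\|2\hat x-a\|\le2\varepsilon$ with probability at least $0.7$. If $n\ge\ell_0$, Lemma \ref{lem:hit} gives $B>\frac p7\log_2n$.

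For $i\ne1$, the output is a function of $(\Pi,X_{-i})$. By \eqref{eq:law}, $\operatorname{Cov}(a\mid X_{-i})\succeq I_p/(2p)$. Any ball of radius $2\varepsilon$ therefore has conditional probability at most
\[
(p/\pi)^{p/2}(2\pi e/p)^{p/2}(2\varepsilon)^p\le(5\varepsilon)^p.
\]
If $a$ and $\Pi$ were conditionally independent given $X_{-i}$, this would bound the success probability. The data processing inequality for relative entropy gives
\[
H(\Pi\mid X_{-i})\ge I(a;\Pi\mid X_{-i})\ge0.7\,p\ln\frac1{5\varepsilon}-\ln2.
\]
By \eqref{eq:entropy}, $B=\Omega(p\log(1/\varepsilon))$. This also covers the term $p\log n$ when $n<\ell_0$.

Put $\ell=\min\{n,M^2/(4nL^2)\}$. If $\ell<\ell_0$, we are done. Otherwise it remains to prove $B=\Omega(p\log\ell\,\log(1/\varepsilon))$.

{\it A nested hard problem.} In the manner of the resisting oracles of \cite{NY}, we hide a new mean at every scale. Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Let $\psi_v(y)=v^Ty\,\chi(\|y\|)$. Its Hessian vanishes outside the shell $1/2<\|y\|<1$. With $u=y/\|y\|$, the Hessian equals
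\[
\chi'(uv^T+vu^T)+v^Ty\big(\chi''uu^T+\chi'(I-uu^T)/\|y\|\big).
\]
Its norm is thus at most $C_\chi\|v\|$ for an absolute constant $C_\chi\ge3$. Set
\[
s=\frac q{2C_\chi},\qquad\omega_j=(s/16)^j,\qquad
J=\Big\lfloor\frac{\ln(1/\varepsilon)}{\ln(16/s)}\Big\rfloor.
\]

Draw independent samples $X^{(0)},\dots,X^{(J-1)}$ from $\mathcal G_\ell$, with averages $a^{(j)}$. Call a sample {\it good} if $\|a^{(j)}\|\le2$ and $\max_i\|X_i^{(j)}\|\le2\sqrt{n\ell}$. A chi-squared variable with $p$ degrees of freedom exceeds $2p$ with probability at most $e^{-p/7}$. So, by \eqref{eq:law}, a sample is bad with probability at most $(n+1)e^{-p/7}\le0.1$. Replace each bad sample by zero, and define
\[
c_0=0,\qquad c_{j+1}=c_j+s\omega_ja^{(j)},\qquad
f_i(y)=\frac1\alpha\Big[\frac12\|y\|^2-\sum_{j=0}^{J-1}s\omega_j^2\,
\psi_{X_i^{(j)}}\Big(\frac{y-c_j}{\omega_j}\Big)\Big].
\]

Let $\mathcal B_j$ be the closed ball with center $c_j$ and radius $\omega_j$. Since $s\le1/6$, the ball $\mathcal B_{j+1}$ lies within distance $\omega_j/2$ of $c_j$. The Hessians of the $J$ perturbations are therefore nonzero only on disjoint shells. The $j$th has norm at most $q\|X_i^{(j)}\|/2$. Since $\psi_v$ is linear in $v$, its average over $i$ has norm at most $q\|a^{(j)}\|/2\le q$. It follows that
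\[
\mu I\preceq\nabla^2\bar f\preceq LI,\qquad
\|\nabla^2f_i\|\le L(1+\sqrt{n\ell})\le M.
\]
Moreover, $\alpha\nabla\bar f(c_J)=c_J-\sum_js\omega_ja^{(j)}=0$. So $x^\star=c_J\in\mathcal B_0$, and the problem is admissible. Since $\omega_J\ge\varepsilon$, a successful output lies in $\mathcal B_J$.

{\it The cost of each scale.} We may assume that an agent makes its queries just before it writes a bit or produces the output. This orders all queries in time. Count the output as a final query, and let $\tau_j$ be the first query in $\mathcal B_j$, if there is one. Put $B_0=\frac p7\log_2\ell$. Call level $j<J$ {\it cheap} if $\tau_{j+1}$ exists and at most $nB_0$ bits are written between $\tau_j$ and $\tau_{j+1}$.

We claim that each level is cheap with probability at most $0.6$. Condition on the seed and on the samples before level $j$. The perturbations from level $j$ onward vanish outside $\mathcal B_j$. So the conditioning determines $c_j$ and the entire run until $\tau_j$ is issued. If it is never issued, the level is not cheap.

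Otherwise, define a protocol whose input is the sample $X^{(j)}\sim\mathcal G_\ell$ before any replacement. Agent $i$ forms its function using only the levels $0,\dots,j$, which it can do from $X_i^{(j)}$. The agents resume the run at $\tau_j$ and stop just before they would exceed $nB_0$ further bits. They list their queries after applying the map $y\mapsto(y-c_j)/(s\omega_j)$.

If the sample is good, this run agrees with the true run until $\tau_{j+1}$ is issued. If the level is also cheap, some listed point is within $\omega_{j+1}/(s\omega_j)=1/16$ of $a^{(j)}$. There are at most $ne^{p/2000}+1\le2e^{p/1000}$ listed points, so Lemma \ref{lem:hit} bounds the probability of this by $1/2$. Adding $0.1$ for a bad sample proves the claim.

On a successful run all $\tau_j$ exist, and at most $B/B_0$ levels are not cheap. Taking the expected number of cheap levels gives $\frac34(J-B/B_0)\le0.6J$. Hence $B\ge JB_0/5$, as required.
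\end{proof}

Theorem \ref{thm:total} says when memory is worth having. If $M=O(\sqrt nL)$, storing gradients turns $p\log n$ into a one-time charge. If $M\ge n^{1/2+c}L$ for a fixed $c>0$, no first-order method saves more than a constant factor in bits over the memoryless wrapped method.

\section{Final Remarks}\label{sec:final}

A nested method does not need growing communication to converge linearly to the exact solution. The digits that matter lie in a moving window, and for a step that passes on only a ball, matching gradient descent requires and can be done with about $\frac12\log_2n$ of them per coordinate.

The results have limits. The method needs the exact value of $n$, a common starting point and a valid radius. With stochastic rounding and $\delta=e^{-p}$, its guarantee covers $o(e^p)$ iterations. Deterministic rounding covers all iterations but uses about $\log_2n$ bits per coordinate, and we have not shown that this factor of two is necessary. The short wrapping matrix comes without an efficient decoder, while $A=I_p$ costs about $\frac12\log_2p$ more bits per coordinate. The sharp constant is attained by broadcast or tree aggregation, not by the consensus implementation. Finally, Theorem \ref{thm:total} fixes the condition number, and the joint dependence on $L/\mu$ and $n$ is not determined here.

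\end{document}
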